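# Strong duality for the softened correlation game: a short proof by penalization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Luther, Yang, and Seung showed that the softened correlation game has no duality gap if the optimal inhibitory connection matrix is positive definite. We prove their theorem directly from the definitions. The optimal matrix is averaged, with a large weight, against an arbitrary competitor. Its payoff then acts as a quadratic penalty that holds the neural activities in place, and the theorem reduces to maximizing a parabola in one variable. The proof uses no derivatives, optimality conditions, compactness, or minimax theorem. An example with two neurons shows that positive semidefiniteness would not suffice.**

***Index Terms*—Hebbian learning, correlation game, strong duality**

## I. Introduction

Learning in a network with Hebbian and anti-Hebbian plasticity can be derived from an objective function of the outputs alone. The connections are introduced as auxiliary variables, and the order of optimization is then exchanged. Pehlevan et al. [1] showed that the exchange preserves the optimal value for linear similarity matching. For the nonlinear correlation game, Seung and Zung [2] obtained an upper bound. Luther et al. [3] softened the constraints of that game, and proved that their upper bound is exact when the optimal inhibitory matrix is positive definite.

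The proof in Ref. [3] is the only one we know to have been written for this theorem. It passes from a global minimax point to a local minimax point, then to a Karush-Kuhn-Tucker (KKT) point, and then to a saddle point. The first two steps are stated, without separate proofs, as constrained variants of results of Jin et al. [4].

General methods could be adapted to give other proofs. One could differentiate the dual objective by Danskin's theorem [5] and apply a first-order optimality condition. One could also follow the classical saddle point argument in Ekeland and Temam [6], which is the closest precedent for ours. That argument moves the minimizer along a segment and chooses a maximizer at each point. It then extracts a convergent subsequence and identifies the limit by uniqueness. Related results assume that the inner optimizer is always unique [7] or varies in a Lipschitz manner [8]. In our setting, all these routes require control of the optimal activities as the inhibition is perturbed, either explicitly or inside a cited theorem.

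Here we dispense with that step. The perturbed problems are never solved, and we do not need to know that they have solutions. We only bound their values by a parabola.

The ingredients are familiar. The averaging comes from the classical argument just described, while quadratic decay away from a maximum and the use of a large penalty are textbook ideas. Pairs of quadratic bounds also appear in the abstract minimax theory of Bednarczuk and Syga [9]. Our contribution is to combine these ideas into a short proof that invokes none of the cited results.

## II. The learning principle and its dual

We use the setting of Ref. [3]. The $T$ columns of $U$ are inputs, and the $T$ columns of $X$ are outputs. Matrix inequalities are elementwise, and $\|\cdot\|$ is the Frobenius norm. Given strongly convex functions $\Phi$ and $\Psi$, set

$$\Phi^*(C)=\max_{W\ge0}\{\operatorname{Tr}WC^\intercal-\Phi(W)\},\qquad \Psi^*(C)=\max_{L\ge0}\{\operatorname{Tr}LC^\intercal-\Psi(L)\}.\tag{1}$$

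The primal problem is to maximize

$$F(X)=\Phi^*\!\left(\frac{XU^\intercal}{T}\right)-\frac12\Psi^*\!\left(\frac{XX^\intercal}{T}\right)=\max_{W\ge0}\min_{L\ge0}\mathcal F(W,L,X)\tag{2}$$

over $X\ge0$, where the payoff is

$$\mathcal F(W,L,X)=\frac{\operatorname{Tr}WUX^\intercal}{T}-\Phi(W)-\frac{\operatorname{Tr}X^\intercal LX}{2T}+\frac{\Psi(L)}{2}.\tag{3}$$

In the network, $W$ holds the excitatory connections and $L$ the inhibitory ones. The dual objective is $R(W,L)=\sup_{X\ge0}\mathcal F(W,L,X)$, which may be $+\infty$. Since $\mathcal F\le R$, Eq. (2) gives weak duality,

$$\sup_{X\ge0}F(X)\le\sup_{W\ge0}\inf_{L\ge0}R(W,L).\tag{4}$$

A *global solution* of the dual problem is a nonnegative triple $(W^*,L^*,X^*)$ that attains the three nested optima. That is, $W^*$ maximizes $\inf_{L\ge0}R(\cdot,L)$, $L^*$ minimizes $R(W^*,\cdot)$, and $X^*$ maximizes $\mathcal F(W^*,L^*,\cdot)$.

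## III. Strong duality

**Theorem 1** (Theorem 1 of Ref. [3]). *If the dual problem has a global solution $(W^*,L^*,X^*)$ with $L^*$ positive definite, then the two sides of Eq. (4) are equal.*

Write $S(L,X)=\mathcal F(W^*,L,X)$, which is convex in $L$ and quadratic in $X$. The right side of Eq. (4) equals $v=S(L^*,X^*)$. The only preparation we need is a pair of bounds on quadratics.

**Lemma 1.** *Fix $L\ge0$. There are constants $a,b,c>0$ such that, for every $X\ge0$ and $r=\|X-X^*\|$,*

$$S(L,X)\le S(L,X^*)+ar+br^2,\qquad S(L^*,X)\le v-cr^2.\tag{5}$$

*Proof.* Let $Z=X-X^*$. The difference $S(L,X)-S(L,X^*)$ is a linear form plus a quadratic form in $Z$, which gives the first bound. For the second, expand Eq. (3) about the midpoint $M=(X+X^*)/2\ge0$:

$$S(L^*,X)+S(L^*,X^*)=2S(L^*,M)-\frac{\operatorname{Tr}Z^\intercal L^*Z}{4T}.$$

Here $S(L^*,M)\le v=S(L^*,X^*)$, and positive definiteness gives $\operatorname{Tr}Z^\intercal L^*Z\ge\lambda r^2$ for a constant $\lambda>0$. Take $c=\lambda/(4T)$. □

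*Proof of Theorem 1.* Fix $L\ge0$. For any $N>0$, the average $L_N=(L+NL^*)/(N+1)$ is nonnegative. Since $L^*$ is optimal and $S$ is convex in its first argument,

$$(N+1)v\le(N+1)\sup_{X\ge0}S(L_N,X)\le\sup_{X\ge0}\{S(L,X)+NS(L^*,X)\}.\tag{6}$$

Insert the bounds of Eq. (5) and cancel $Nv$. For $N>b/c$, this leaves

$$v-S(L,X^*)\le\sup_{r\ge0}\{ar-(Nc-b)r^2\}=\frac{a^2}{4(Nc-b)}.$$

Letting $N\to\infty$ gives $S(L,X^*)\ge v$. As $L$ was arbitrary, Eq. (2) yields $F(X^*)\ge\min_{L\ge0}S(L,X^*)\ge v$, so equality holds in Eq. (4). □

The proof also shows that $X^*$ solves the primal problem. It does not require $\Psi$ to be differentiable. Nor does it use the assumption, made in the discussion preceding the theorem in Ref. [3], that the global solution is also a local one.

## IV. A duality gap with semidefinite inhibition

Positive definiteness entered only through $c>0$, which makes the term $NS(L^*,X)$ in Eq. (6) penalize every departure from $X^*$. The following example, which is not needed for the proof, shows that semidefiniteness is not enough.

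Take $T=1$, a scalar input $U=1$, and two neurons, so that $W$ and $X=\mathbf x$ are vectors in the plane. Let

$$\Phi(W)=\tfrac12\|W\|^2,\qquad \Psi(L)=\|L\|^2+\operatorname{Tr}DL^\intercal,\qquad D=\begin{bmatrix}4&2\\2&4\end{bmatrix}.$$

The largest eigenvalue of $D$ is $6$, with eigenspace spanned by $(1,1)^\intercal$.

*The dual value is $7/2$.* Write any $W\ge0$ as $\rho\mathbf e$, where $\mathbf e\ge0$ is a unit vector. Then

$$\mathcal F(W,\mathbf e\mathbf e^\intercal,\mathbf x)=-\tfrac12(\mathbf e^\intercal\mathbf x-\rho)^2+\tfrac12(1+\mathbf e^\intercal D\mathbf e)\le\tfrac72,\tag{7}$$

so the dual value is at most $7/2$. Now let $W^*=(2,2)^\intercal$, and let $J$ be the matrix of ones. Averaging the payoff over $\mathbf x=(3,1)^\intercal$ and $\mathbf x=(1,3)^\intercal$ gives

$$R(W^*,L)\ge\tfrac72+\tfrac12\|L-J/2\|^2.$$

Together with Eq. (7), this shows that $W^*$, $L^*=J/2$, and $\mathbf x^*=(3,1)^\intercal$ form a global solution of value $7/2$. The matrix $L^*$ is positive semidefinite.

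*The primal value is smaller.* With $[\cdot]^+$ denoting the elementwise positive part,

$$F(\mathbf x)=\tfrac12\|\mathbf x\|^2-\tfrac18\left\|[\mathbf x\mathbf x^\intercal-D]^+\right\|^2.$$

This is continuous and tends to $-\infty$ at infinity, so its maximum is attained. Write $\mathbf x=\rho\mathbf e$ with $\mathbf e\ge0$ a unit vector. Using $L=\mathbf e\mathbf e^\intercal$ in Eq. (1) gives $F(\mathbf x)\le\frac12(1+\mathbf e^\intercal D\mathbf e)$, which is less than $7/2$ if $x_1\ne x_2$. If $x_1=x_2=\sqrt s$, the off-diagonal penalties alone give $F(\mathbf x)\le s-\frac14([s-2]^+)^2\le3$. The inequality in Eq. (4) is therefore strict.

## V. Conclusion

Strong duality for the softened correlation game follows from comparing the optimal inhibitory matrix with its weighted averages against a competitor. Positive definiteness turns the weight into a penalty on moving the activities, and the maximum of a parabola bounds what can be gained by moving them. This one estimate replaces the passage through local minimax points and KKT conditions. When the matrix is only semidefinite, the penalty can have flat directions, and a duality gap can occur.
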